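\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\agame{Alpern's Caching Game\xspace}
\def\sgame{Single Caching Game\xspace}
\def\mgame{Multiple Caching Game\xspace}

\begin{document}

\title{Single versus Multiple Caching Games with Few Doors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In P\'alv\"olgyi's caching games, $d$ treasures hidden behind $n$ doors have to be found in $d$ guesses of at most $k$ doors each.
A door may hide only one treasure in the \sgame, and any number in the \mgame.
We ask whether the Multiple game on $n$ doors has the same value as the Single game on $n+d-1$ doors.
We prove that its value is never larger, and that the two values agree for all $n$ and $d$ if and only if $k\le 2$.
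For $k=2$ we solve both games for all $n\ge2$ and $d$: the common value is the largest product of $n-1$ positive integers with sum $n+d-1$, divided by $\binom{n+d-1}d$.
This tends to $(n-1)!/(n-1)^{n-1}$ as $d\to\infty$, so for $k=2$ and large enough $d$ the value of the \mgame is smaller than that of \agame by a factor exponential in $n$.
For $k\ge3$ the Single and Multiple values agree whenever $n\ge d(k-1)$, and this bound is sharp for $d=3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study two search games introduced by P\'alv\"olgyi \cite{P}.
One player, {\em hider} (he), puts $d$ treasures behind $n\ge 2$ doors.
The other player, {\em searcher} (she), then guesses a set of at most $k$ doors in each of $d$ rounds.
If there are treasures behind the guessed doors, hider chooses one of them, reveals it and removes it.
A single guess without a treasure loses the game for searcher, and she wins if this never happens.
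In the {\em \sgame} the treasures must be behind different doors, while in the {\em \mgame} there is no such restriction.
The values of the two games, i.e., searcher's winning probabilities under optimal randomized play, are denoted by $v_1(n,d,k)$ and $v_M(n,d,k)$.

P\'alv\"olgyi proved that
\begin{equation}\label{eq:P}
v_1(n,d,k)=\frac{k^d}{\binom nd}\ \text{ if } n\ge dk,
\qquad
v_M(n,d,k)=\frac{k^d}{\binom{n+d-1}d}\ \text{ if $n$ is large enough.}
\end{equation}
The second formula is the first one with $n+d-1$ in place of $n$.
In this range that is not surprising: searcher can cover $k^d$ hiding possibilities, and the classical stars and bars bijection shows that the number of possibilities is the same in the two games.
With few doors, however, the values are not given by counting, and hider's choice of which treasure to reveal starts to matter.
The bijection is of no help here, as it does not take guesses to guesses.
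Does $v_M(n,d,k)=v_1(n+d-1,d,k)$ hold nevertheless?
The answer depends on $k$.

\begin{thm}\label{thm:compare}
We always have $v_M(n,d,k)\le v_1(n+d-1,d,k)$.
For a given $k$, equality holds for all $n$ and $d$ if and only if $k\le2$.
\end{thm}

Our main result is the complete solution of both games for $k=2$.
Let
\[
t(N,m)=\prod_{i=0}^{m-1}\left\lfloor\frac{N+i}m\right\rfloor
\]
be the largest product of $m$ positive integers with sum $N$.
This is the number of $m$-cliques in the $m$-partite Tur\'an graph on $N$ vertices.

\begin{thm}\label{thm:two}
For every $n\ge2$ and $d\ge1$,
\[
v_M(n,d,2)=v_1(n+d-1,d,2)=\frac{t(n+d-1,\,n-1)}{\binom{n+d-1}d}.
\]
\end{thm}

For larger $k$, the two values still agree one step beyond the range where they are given by counting.
With three treasures they differ at the very next step.

\begin{thm}\label{thm:many}
If $n\ge d(k-1)$, then $v_M(n,d,k)=v_1(n+d-1,d,k)$.
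The common value is
\[
\frac{k^d}{\binom{n+d-1}d}\ \text{ if } n>d(k-1),
\qquad
\frac{k^{d-1}(k-\frac12)}{\binom{n+d-1}d}\ \text{ if } n=d(k-1)\text{ and } d\ge2.
\]
\end{thm}

\begin{thm}\label{thm:gap}
If $k\ge3$, $d=3$ and $n=d(k-1)-1$, then $v_M(n,d,k)<v_1(n+d-1,d,k)$.
\end{thm}

Our tool for passing between the games is a deck of $n+d-1$ cards, dealt onto the $n$ doors as the game goes on.
It works as a randomized version of stars and bars, and one lemma about it gives strategies for both players.

Theorem \ref{thm:two} also determines what happens with very many treasures.

\begin{cor}\label{cor:limit}
For every $n\ge2$ we have $\lim_{d\to\infty}v_M(n,d,2)=\frac{(n-1)!}{(n-1)^{n-1}}$.
\end{cor}
\begin{proof}
For fixed $m$ and $N\to\infty$ we have $t(N,m)\sim(N/m)^m$ and $\binom Nm\sim N^m/m!$.
\end{proof}

The \mgame was designed as a discrete model of \agame \cite{AFLC}.
In that game hider buries $d$ treasures in $n$ holes whose depths add up to at most $1$, and searcher has to find all of them by digging a total depth of at most $k$.
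Its value satisfies $v_A(n,d,k)\ge v_M(n,d,k)$, and it was asked in \cite{P} whether equality always holds.
It can fail by an exponential factor.

\begin{cor}\label{cor:alpern}
If $n\ge7$ and $d$ is large enough compared to $n$, then $v_M(n,d,2)<v_A(n,d,2)$.
Moreover, with $m=n-1$,
\[
\liminf_{d\to\infty}\frac{v_A(n,d,2)}{v_M(n,d,2)}\ge\frac{m^m}{2^m\,m!},
\]
and the right-hand side is asymptotic to $(e/2)^m/\sqrt{2\pi m}$ as $m\to\infty$.
\end{cor}
\begin{proof}
Let searcher pick a uniformly random point $y$ of the simplex $\{y\in\mathbb R_{\ge0}^n:\sum y_i=2\}$ and dig hole $i$ to depth $y_i$.
If hider's holes have depths $x_i$, then the points with $y_i\ge x_i$ for all $i$ form a copy of this simplex scaled by $1-\frac12\sum x_i\ge\frac12$.
Thus $v_A(n,d,2)\ge2^{-m}$ for every $d$, and we can apply Corollary \ref{cor:limit} and Stirling's formula.
The quantity $m^m/(2^mm!)$ increases for $m\ge2$, and for $m=6$ it is $\frac{46656}{46080}>1$.
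\end{proof}

Section \ref{sec:s} starts with an example and then gives hider's optimal strategy in the \sgame for $k=2$.
In Section \ref{sec:m} we introduce the cards, and prove the inequality of Theorem \ref{thm:compare} and Theorem \ref{thm:two}.
Theorems \ref{thm:many} and \ref{thm:gap} are proved in Section \ref{sec:large}, which completes the proof of Theorem \ref{thm:compare}.
Section \ref{sec:remarks} lists what remains open.
From now on we write
\[
N=n+d-1\qquad\text{and}\qquad m=n-1,
\]
so $m=N-d$ is the number of empty doors at the start of the \sgame on $N$ doors.

\subsection{History of the \mgame}

The upper bound $k^d/\binom{n+d-1}d$ was first proved for \agame, by Cs\'oka \cite{C}, who conjectured it to be sharp for integer $k$ and $n\ge dk$.
This conjecture was the motivation for \eqref{eq:P}.

The work closest to ours is by J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ}.
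They conjectured that the second formula of \eqref{eq:P} holds whenever $n>d(k-1)$, and proved this for $d\le3$ and in a few further cases.
Their conjectured formula appears here as a by-product, as the first case of Theorem \ref{thm:many}; our interest is mainly in the remaining range, $n\le d(k-1)$.
In this range they determined $v_M(3,3,2)=\frac35$, using a hiding strategy found by computer.
They showed that this value changes to $\frac{12}{19}$ if the treasure to be revealed is chosen at random, and to $\frac23$ (the number given in \cite{P}) if it is chosen by an ally of searcher.
They also proved that $v_M$ is non-increasing in $d$ and has a positive limit if $k\ge2$.
For $k=2$ their results give
\[
\frac2n\cdot\frac{m!}{m^m}\le\lim_{d\to\infty}v_M(n,d,2)\le\frac{2^m}{\binom{2m}m},
\]
where the two sides are $e^{-n}$ and $2^{-n}$ up to polynomial factors.

Lidbetter and Lin \cite{LL} studied search games with one or with several objects per box, in which boxes are opened one at a time and the payoff is a cost.
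We know of no earlier comparison of $v_M(n,d,k)$ with $v_1(n+d-1,d,k)$.

\section{Warm-up and \sgame}\label{sec:s}

Consider the \sgame with five doors, $d=3$ and $k=2$.
Searcher can color two random doors red and the other three blue, and always guess two doors of the same color that have not yielded a treasure yet.
She wins if the two empty doors got different colors, which has probability $2\cdot3/\binom52=\frac35$.

Now consider the \mgame with three doors, $d=3$ and $k=2$.
Searcher has no five doors to color, so she takes two red and three blue cards instead, shuffles them, and puts one on each door.
She always guesses two doors that show the same color, and the door that yields a treasure gets the next card of the deck in place of its old one.
Suppose, for instance, that all treasures are behind door $1$.
With probability $\frac9{10}$ both colors appear among the first three cards, and then door $1$ is in the matching pair with probability $\frac23$.
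If so, doors $2$ and $3$ show different colors, thus every later guess also contains door $1$.
She wins with probability $\frac9{10}\cdot\frac23=\frac35$ again.
In Section \ref{sec:m} we will see why she gets this probability against every allocation.

First we show that nothing beats coloring in the \sgame.
Hider will use a rule familiar from weighted reservoir sampling and from the gladiator puzzle in \cite{W}: of two contestants, one survives with probability proportional to its weight, and inherits the weight of the other.

\begin{lem}\label{lem:weights}
$v_1(N,d,2)\le t(N,m)/\binom Nm$.
\end{lem}
\begin{proof}
Hider chooses the set $E$ of the $m$ empty doors uniformly at random.
Call a door {\em closed} if no treasure has been revealed behind it yet.
The other doors are known to be empty, and we delete them from all guesses.

Each closed door $i$ has a weight $w_i$, initially $1$.
If searcher guesses $\{i,j\}$ and both doors hide a treasure, then hider reveals $i$ with probability $\frac{w_j}{w_i+w_j}$, and $j$ otherwise.
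Whenever the answer to a guess $\{i,j\}$ is $i$, whether or not hider had a choice, the weight of $j$ becomes $w_i+w_j$.
After a successful guess of a single door, its weight is discarded.
Thus the weights are determined by the guesses and the answers, and the total weight of the closed doors is at most $N$.

Fix a deterministic strategy of searcher.
A {\em history} is a sequence of answers, each of which belongs to the corresponding guess.
For a history $h$, let $w_i(h)$ be the weights after $h$.
Let $p(h)$ be the product of the following factors, one for each round: $\frac{w_j}{w_i+w_j}$ if the guess was $\{i,j\}$ and the answer was $i$ (with the weights before that round), and $1$ if the guess was a single door.
The factors belonging to the possible answers to a guess add up to at most $1$, so the sum of $p(h)$ over the histories of any given length is at most $1$.

We claim that for every history $h$ and every set $X$ of $m$ doors that are closed after $h$,
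\begin{equation}\label{eq:weights}
\Pr(h\mid E=X)=p(h)\prod_{x\in X}w_x(h).
\end{equation}
This holds for the empty history.
Suppose that in the last round of $h$ the guess was $\{i,j\}$ and the answer was $i$, so $i\notin X$.
If $j\notin X$, then this round multiplies both sides by $\frac{w_j}{w_i+w_j}$.
If $j\in X$, then the answer was forced, so the left side does not change, while the right side is multiplied by $\frac{w_j}{w_i+w_j}\cdot\frac{w_i+w_j}{w_j}=1$.
A guess of a single door changes neither side.
This proves \eqref{eq:weights} by induction.

After a history of length $d$ exactly $m$ doors are closed, and the history can occur only if they form $E$.
The product of their weights is at most $t(N,m)$.
So by \eqref{eq:weights} searcher wins with probability at most $\sum_hp(h)\,t(N,m)/\binom Nm\le t(N,m)/\binom Nm$.
\end{proof}

\section{\mgame}\label{sec:m}

An {\em allocation} is a vector $\mu=(\mu_1,\dots,\mu_n)$ of non-negative integers with sum $d$; there are $\binom Nd$ of them.
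We accompany a play of the \mgame with $N$ distinct cards.
Before the first round a card is dealt onto each of the doors $1,\dots,n$, in this order.
After each successful round except the last one, the card on the door that yielded the treasure is discarded, and a new card is dealt onto this door.
Thus when $r$ rounds remain, exactly $r-1$ cards have not been dealt yet.

We use two ways of dealing.
In {\em blind dealing} the cards come from a uniformly shuffled deck.
Searcher can do this on her own, without showing the cards to hider.

{\em Informed dealing} depends on the allocation $\mu$ and on a set $T$ of $d$ cards, called {\em good}.
The other $m$ cards are {\em bad}.
The good and the bad cards are shuffled independently into two piles.
A door that needs a card gets the next good card if it currently hides a treasure, and the next bad card otherwise.
The good pile suffices, as door $i$ gets at most $\mu_i$ good cards.
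So does the bad pile: no door gets two bad cards, and whenever a card is dealt, some door still hides a treasure and hence has never got a bad card.
In informed dealing, at the time of every guess,
\begin{equation}\label{eq:good}
\text{a door hides a treasure if and only if its card is good.}
\end{equation}

The next lemma says that informed dealing looks blind as soon as one of $\mu$ and $T$ is uniform.
Each of its two cases rests on a known principle.
For uniform $T$ it is a finite instance of predictable sampling from an exchangeable sequence \cite{K}.
For uniform $\mu$ it expresses that a uniform allocation stays uniform after a door is inspected, a property also used in \cite{LL}.

\begin{lem}\label{lem:cards}
Suppose that one of $\mu$ and $T$ is fixed and the other is uniformly random, and that every guess and every answer (including a losing one) is a fixed function of the sequence of cards dealt before it.
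Then in informed dealing each card, conditioned on the earlier ones, is uniformly distributed among the cards not dealt yet.
\end{lem}
\begin{proof}
Let $c=(c_1,\dots,c_s)$ be a sequence that occurs with positive probability as the first $s$ cards.
It is enough to show that this probability is $(N-s)!/N!$.
Indeed, if another card is dealt after $c$, then every extension that can occur has conditional probability $\frac1{N-s}$, so all $N-s$ of them can occur.

The sequence $c$ determines which door receives each $c_j$.
It also determines which of the $c_j$ are good.
This is clear if $T$ is fixed, and if $\mu$ is fixed, then the earlier answers tell whether the receiving door is empty.
Let $g$ of the cards be good and $b=s-g$ be bad, and let door $i$ receive $g_i$ good cards.
By induction on the number of cards dealt, the dealing starts with $c$ if and only if the following two conditions hold.

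The first condition is that the random one of $\mu$ and $T$ is compatible with $c$.
For $T$, this means that it contains the $g$ good cards of $c$ and none of the $b$ bad ones, which leaves $\binom{N-s}{d-g}$ choices.
For $\mu$, it means that $\mu_i=g_i$ for the $b$ doors that received a bad card, and $\mu_i\ge g_i$ for the other $n-b$ doors.
This leaves $\binom{(n-b)+(d-g)-1}{d-g}=\binom{N-s}{d-g}$ choices as well.

The second condition is that the two piles start with the good and the bad cards of $c$, in the right order.
Since $N-s=(d-g)+(m-b)$, in both cases the probability of $c$ is
\[
\frac{\binom{N-s}{d-g}}{\binom Nd}\cdot\frac{(d-g)!}{d!}\cdot\frac{(m-b)!}{m!}=\frac{(N-s)!}{N!}.\qedhere
\]
\end{proof}

First we let hider use the cards.

\begin{lem}\label{lem:le}
$v_M(n,d,k)\le v_1(N,d,k)$.
\end{lem}
\begin{proof}
Identify the cards with the $N$ doors of the \sgame.
Hider draws a pure strategy from an optimal mixed strategy for that game; it consists of a set $T$ of $d$ cards and a rule for answering.
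Independently, he hides the treasures of the \mgame according to a uniformly random allocation $\mu$, and he performs informed dealing in private.
When searcher guesses some doors, he gives their cards to his rule as the next guess of the \sgame, and reveals a treasure behind the door whose card is the answer.
By \eqref{eq:good} this is legal, and a guess fails in one game exactly when it fails in the other.

Fix a deterministic strategy $\sigma$ of searcher in the \mgame.
It gives the following randomized strategy $\sigma'$ in the \sgame: deal the cards blindly onto $n$ imaginary doors, and always guess the cards lying on the doors that $\sigma$ guesses.
Once $T$ and the answering rule are fixed, the guesses and answers in the above play are functions of the cards dealt, so Lemma \ref{lem:cards} applies.
It shows that $\sigma$ wins with the same probability as $\sigma'$ does against this $T$ and this rule.
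The average of this probability over hider's optimal strategy is at most $v_1(N,d,k)$.
\end{proof}

Now we let searcher use them.
Suppose that she deals blindly and her guesses are determined by the cards dealt and the answers received.
Against a pure strategy of hider, $\mu$ is fixed and the answers are also functions of the cards.
By Lemma \ref{lem:cards}, {\em her winning probability can be computed as if the dealing were informed, with a uniformly random $T$.}
If she uses further random choices, made in advance and independently of the deck, then the same holds by conditioning on them.

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemmas \ref{lem:weights} and \ref{lem:le}, it remains to show $v_M(n,d,2)\ge t(N,m)/\binom Nm$.
Searcher colors the $N$ cards with $m$ colors as evenly as possible and deals blindly.
As there are $m+1$ doors, two of them always show the same color, and she guesses the lexicographically first such pair.

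Pass to informed dealing with a uniformly random $T$.
With probability $t(N,m)/\binom Nm$ the $m$ bad cards all have different colors.
In this case every guess contains a door with a good card, so by \eqref{eq:good} she wins.
\end{proof}

\begin{remark}
This strategy needs to know $d$.
J\'anosik et al.\ \cite{JMSZ} considered one that does not: always guess the {\em current} door, where the last treasure was found, together with a uniformly random other door.
(Take any door as current at the start.)
Let $s$ be the number of non-empty doors other than the current one.
If the current door is non-empty, then the guess succeeds and $s$ does not change, whatever hider reveals.
If it is empty, then the guess succeeds with probability $s/m$, and $s$ decreases by one.
So this strategy wins with probability $s!/m^s\ge m!/m^m$.
By Corollary \ref{cor:limit}, for $k=2$ no strategy can guarantee more than this for all $d$.
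\end{remark}

\section{Larger \texorpdfstring{$k$}{k}}\label{sec:large}

In the \mgame searcher can only guess cards that have already been dealt.
For $k=2$ this costs her nothing.
We now show that it also costs nothing if $N\ge dk-1$, but that it can cost something if $N=dk-2$.

\begin{proof}[Proof of Theorem \ref{thm:many}]
Suppose first that $n>d(k-1)$, i.e., $N\ge dk$.
By Lemma \ref{lem:le} and the first formula of \eqref{eq:P}, we only need a strategy for searcher in the \mgame.
She forms $d$ disjoint blocks of $k$ cards and deals blindly.
She will guess each block once.
When $r$ rounds remain, $r$ blocks are unused and only $r-1$ cards are undealt, so some unused block lies entirely on the doors, and she guesses the first such block.
Under informed dealing she wins if every block contains a good card, which has probability $k^d/\binom Nd$.

Now let $n=d(k-1)$, i.e., $N=dk-1$; in particular $k\ge2$.
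For $d=1$ the two games are identical, so suppose $d\ge2$.
By Lemma \ref{lem:le} it is enough to bound $v_1$ from above and $v_M$ from below.

For the upper bound, hider chooses the $d$ doors of the \sgame uniformly, and always reveals a uniformly random one of the guessed treasures.
Fix a deterministic strategy of searcher, and delete from her guesses the doors that have already yielded a treasure.
Encode a sequence of $d$ answers by a word in $\{1,\dots,k\}^d$, whose $r$th letter is the position of the $r$th answer in the $r$th guess.
A word is {\em invalid} if one of its letters exceeds the size of the corresponding guess, and then we set $q=0$ for it.
A valid word determines the places of all treasures, and we let $q$ be the probability of its answers given this placement.
Searcher's winning probability is the sum of $q$ over all words, divided by $\binom Nd$.

Generate a uniformly random word letter by letter.
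Since $N<dk$, there is a first round in which the guess does not consist of $k$ doors never guessed before.
With probability at least $\frac1k$, the letter of this round either makes the word invalid or points to a door guessed earlier.
In the latter case, if the word is valid, then that earlier guess contained at least two treasures.
So $q\le\frac12$ with probability at least $\frac1k$, and the sum of $q$ is at most $k^d(1-\frac1{2k})=k^{d-1}(k-\frac12)$.

For the lower bound, searcher splits the cards into $d-2$ small blocks of size $k$ and a big block of size $2k-1$, and deals blindly.
She plans the following $d$ guesses, and in each round makes the first one on the list that is available and has not been made yet.
\begin{itemize}
\item Each small block is a guess. It is available once all its cards have been dealt.
\item The {\em first big guess} is a uniformly random $k$-subset $A$ of the first $2k-2$ cards dealt from the big block. It is available once these have been dealt.
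\item The {\em second big guess} consists of the $k-1$ cards of the big block outside $A$ and a uniformly random one of the $k-1$ cards of $A$ that were not discarded. It is available once the first big guess has been made and the whole big block has been dealt.
\end{itemize}
The two random choices can be made in advance, in terms of positions in the order of dealing.
Some guess is always available, as otherwise every block would have at least as many undealt cards as remaining guesses, giving at least $r$ undealt cards when $r$ rounds remain.

Pass to informed dealing against a pure strategy of hider.
Condition on a set $T$ that has one card in each small block and two in the big block, and on the order of both piles.
The guesses of the small blocks all succeed.
The play before the first big guess is now determined, and with it the first $2k-2$ cards dealt from the big block, independently of searcher's two random choices.
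If only one of these cards is good, then the first big guess succeeds with probability $\frac k{2k-2}$, and then so does the second.
Suppose that two of them are good.
If exactly one of the two is in $A$, she wins.
If both are in $A$, she wins with probability $\frac1{k-1}$, whichever of them hider reveals.
Altogether this gives
\[
\frac{k(k-2)+\binom k2\frac1{k-1}}{\binom{2k-2}2}=\frac k{2k-2}
\]
again.
The number of such sets $T$ is $k^{d-2}\binom{2k-1}2$, and $k^{d-2}\binom{2k-1}2\frac k{2k-2}=k^{d-1}(k-\frac12)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Here $n=3k-4$ and $N=3k-2$.
Put $W=k^2-k+\frac13$.
We show that
\[
v_M(n,3,k)<\frac{kW}{\binom N3}\le v_1(N,3,k).
\]

In the \sgame, searcher splits the doors randomly into sets $A$, $B$, $C$ of sizes $k$, $k-1$, $k-1$, and guesses $A$.
Then she picks a uniformly random ordered pair $(x,y)$ of distinct doors among the $k-1$ doors of $A$ that did not yield the treasure, and guesses $B\cup\{x\}$ and then $C\cup\{y\}$.
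She wins if each of $A$, $B$, $C$ hides one treasure.
If $A$ hides two treasures, she wins with probability at least $\frac1{k-1}$, and if it hides three, with probability $1/\binom{k-1}2$, whatever hider reveals.
So $\binom N3$ times her winning probability is at least
\[
k(k-1)^2+\binom k2\frac{2(k-1)}{k-1}+\frac{\binom k3}{\binom{k-1}2}=kW.
\]

In the \mgame, hider slightly favors concentrated allocations.
Let $0\le\delta\le\frac12$.
He gives {\em mass} $1+2\delta$, $1+\delta$ and $1$ to the allocations of shape $(3)$, $(2,1)$ and $(1,1,1)$, respectively, and picks an allocation with probability proportional to its mass.
The total mass is
\[
\binom N3+\delta\bigl(2n+n(n-1)\bigr)=\binom N3\Bigl(1+\frac{6\delta}N\Bigr).
\]
When several guessed doors hide a treasure, he chooses uniformly among them if the original shape was $(1,1,1)$.
If it was $(2,1)$, he chooses the door that originally hid one treasure with probability $\frac1{2+2\delta}$.
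The mass of an event is its probability times the total mass.

We claim that if $\delta$ is small enough, then every deterministic strategy of searcher wins a mass of at most $k(W+(2k-1)\delta)$.
This is sufficient, since $(2k-1)N=6k^2-7k+2<6W$, and so for $\delta>0$
\[
\frac{k(W+(2k-1)\delta)}{\binom N3(1+6\delta/N)}<\frac{kW}{\binom N3}.
\]
There are finitely many strategies and all masses are continuous in $\delta$.
Therefore any case in which the required bound is strict for $\delta=0$ is settled for all small $\delta$.

If the first guess has fewer than $k$ doors, then for $\delta=0$ she wins a mass of at most $(k-1)k^2<kW$.
So suppose that it has $k$ doors.
It is enough to show that each of the $k$ possible first answers contributes at most $W+(2k-1)\delta$.
Let the first answer be door $1$.
Call the other $k-1$ doors of the first guess {\em old}, and the remaining $2k-4$ doors {\em new}.
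The next table shows the mass of the event that the first answer is door $1$ and the other two treasures are at given places.
Here $a\ne a'$ are old and $b\ne b'$ are new doors.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccc}
\text{places}&1,1&1,b&1,a&b,b&a,a&b,b'&a,b&a,a'\\\hline
\text{mass}&1+2\delta&1+\delta&\frac12+\delta&1+\delta&\frac12&1&\frac12&\frac13
\end{array}
\]
For a door $y$ of the second guess, let $f(y,z)$ be the mass of the event that the first two answers are $1$ and $y$, and the last treasure is behind $z$.
If $z=y$ or $z$ is not in the second guess, then this is the entry of the table.
Otherwise the entry is split between $f(y,z)$ and $f(z,y)$ by hider's rule, evenly if $\delta=0$.
The contribution that we have to bound is at most $\sum_yF(y)$, where $F(y)$ is the sum of the $k$ largest values of $f(y,\cdot)$.

Three kinds of second guesses give at most $k^2-k<W$ for $\delta=0$.
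\begin{itemize}
\item If the guess has fewer than $k$ doors, this follows from $F(y)\le k$.
\item If it has at least two old doors, we use in addition that $F(y)\le\frac k2$ for old $y$.
\item If it has $k$ doors, none of them old, then $f(y,z)>\frac12$ is only possible for $z=y$ and for the $k-3$ doors that are neither old nor in the guess. Thus $F(y)\le k-1$.
\end{itemize}

It remains to consider a second guess of $k$ doors, exactly one of which is old.
Call the new doors outside this guess {\em spare}.
If door $1$ is in the guess, then $k-2$ new doors are guessed and $k-2$ are spare.
If not, then $k-1$ new doors are guessed and $k-3$ are spare.
The values of $f(y,z)$ are as follows; in the third row we use $\frac{1/2+\delta}{2+2\delta}\le\frac13$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cc|cccc|l}
1\text{ guessed}&y&z=1&z=y&z\text{ spare}&\text{other }z&F(y)\text{ at most}\\\hline
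\text{yes}&1&1+2\delta&1+2\delta&1+\delta&\le\frac12+\delta&k-\frac12+(k+1)\delta\\
\text{yes}&\text{new}&\frac12&1+\delta&1&\le\frac12&k-\frac12+\delta\\
\text{yes}&\text{old}&\le\frac13&\frac12&\frac12&\le\frac13&\frac k2-\frac16\\\hline
\text{no}&\text{new}&1+\delta&1+\delta&1&\le\frac12&k-\frac12+2\delta\\
\text{no}&\text{old}&\frac12+\delta&\frac12&\frac12&\le\frac13&\frac k2-\frac16+\delta
\end{array}
\]
Whether or not door $1$ is guessed, summing over $y$ gives at most
\[
(k-1)\Bigl(k-\frac12\Bigr)+\frac k2-\frac16+(2k-1)\delta=W+(2k-1)\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
The inequality is Lemma \ref{lem:le}.
Equality always holds for $k=1$ by Theorem \ref{thm:many} and for $k=2$ by Theorem \ref{thm:two}, while Theorem \ref{thm:gap} gives a counterexample for every $k\ge3$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

It was asked in \cite{P} what happens if searcher needs only $d'\le d$ of the treasures.
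For the \sgame with $k=2$, where she now has to succeed in $d'$ rounds, our argument gives the answer.
The value is the number of $m$-cliques in the $(N-d')$-partite Tur\'an graph on $N$ vertices, divided by $\binom Nm$.
For the lower bound she colors the doors randomly and as evenly as possible with $N-d'$ colors, and always guesses two closed doors of the same color.
For the upper bound, sum \eqref{eq:weights} over all $X$ for a history of length $d'$.
This gives $p(h)$ times the $m$th elementary symmetric polynomial of $N-d'$ positive integers with sum at most $N$, which is largest when they have sum $N$ and are as equal as possible.

For $k\ge3$ and $n<d(k-1)$ we have no general formula for either game.
Do the two values differ at $n=d(k-1)-1$ also when $d\ge4$?
The gap that we found is small.
Is the ratio $v_1(n+d-1,d,k)/v_M(n,d,k)$ bounded for fixed $k$?
Do the two values have the same limit as $d\to\infty$?

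\end{document}
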